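# Distributed Optimal Consensus with Nonconvex Set Constraints Under a Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a projection-based optimal consensus algorithm, designed for convex local constraint sets, computes when the sets are not convex. We assume a strongly connected balanced graph, smooth strongly convex costs, compact local sets whose convex hulls contain a common ball, and gains above the threshold already used in the convex theory. From any initial state, the agents approach a neighborhood of the minimizer of an explicit convex relaxation. With constant step size $T$, the squared error of the $k$-th iterate is $O(\frac1{kT}+T^{\kappa'})$, uniformly in the dimension, for every
$$\kappa'<\kappa=\frac{\pi-2\theta_\sigma}{\pi+2\theta_0}.$$
Here $\theta_0$ is the sector angle of the Laplacian, and $\theta_\sigma$ is that of the Laplacian shifted by the gain margin $\sigma$. On nonsymmetric circulant graphs with identical gains, no dimension-free bound holds with an exponent above $\kappa$. If the projections are locally single-valued and Lipschitz at the optimal multipliers, a small constant step gives exact convergence to the global minimizer of the nonconvex problem.

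## 1 INTRODUCTION

In distributed optimal consensus, agents with private costs and private constraint sets must agree on the best common decision. The paper *Distributed Constrained Optimal Consensus Under a Directed Graph*, cited below as (DCOC), treats convex sets on balanced directed graphs with a constant step size and relative states only. Its tuning is unusual. The gradient step inside the projection must be *long*, exceeding the reciprocal of the strong convexity constant, and stability comes from a small outer step.

Many constraint sets have cheap projections without being convex. Examples are binary vectors, orthogonal matrices, and bounded sparse vectors. Short projected steps can be trapped at local solutions on such sets. We ask where the long-step algorithm goes instead, and how accurately it gets there.

### 1.1 RELATED WORK

The relevant literature falls into three groups.

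**Optimization with convex sets:** Integral feedback on balanced graphs appears in (Kia et al., 2015). Fixed-step methods for different local sets on directed graphs are given in (Shahriari-Mehr & Panahi, 2022) and (DCOC). Nonconvex costs over a common convex set are treated in (Scutari & Sun, 2019).

**Optimization with nonconvex sets:** Decentralized manifold methods (Chen et al., 2021; Deng & Hu, 2023) find stationary points on a common manifold, over undirected graphs and from nearly consensual initial states. The closest global result we know is (Zhu & Martínez, 2013). It allows nonconvex costs and switching graphs. However, it relaxes exact consensus, uses diminishing steps, exchanges multiplier estimates, and globally minimizes a local Lagrangian at every step. Its primal convergence requires unique local minimizers at the dual limit. The relaxation that appears below is the known proximal hull (Rockafellar & Wets, 1998, Example 1.44), whose convexifying effect is studied in (Carlsson, 2019).

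**Constant-step analysis:** The classical dual subgradient method has an error floor of order $T$ (Nedić & Ozdaglar, 2009). Our dual viewpoint is related to (Bach, 2015). We use the multiplier idea of (Zames & Falb, 1968), matrix phases as in (Wang et al., 2020), and a variant of the suffix-averaging argument of (Shamir & Zhang, 2013). High-dimensional periodic counterexamples built from harmonics appear in (Kharitenko & Scherer, 2022; Goujaud et al., 2023).

### 1.2 CONTRIBUTION

On a nonconvex set the projection can jump, so the one-step descent argument of (DCOC) fails. We replace it with an inequality over time windows, weighted by a kernel with two power laws. The following results hold under Assumptions 2.1, 3.1 and 3.2.

**Case with general compact sets:** We identify the point that the algorithm approaches and bound the error of every iterate (Theorem 3.4). This point minimizes a convex relaxation and need not be feasible. The theorem requires no uniqueness of projections and no absence of a duality gap.

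**Case with regular projections:** Under a local condition at the optimal multipliers, a small constant step gives global convergence to the exact nonconvex optimum (Theorem 3.5).

**Sharpness:** Among dimension-free bounds, the exponent $\kappa$ cannot be exceeded on any nonsymmetric circulant graph with identical gains. Its limit as $\sigma\to0$ is sharp on every nonsymmetric balanced graph (Theorem 4.3). Thus the direction of the edges changes the order of the error floor.

## 2 BACKGROUND AND PROBLEM STATEMENT

### 2.1 GRAPH THEORY

There are $n\ge2$ agents with states in $\mathbb R^p$. The Laplacian acts on stacked vectors by $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$, where $a_{ij}\ge0$.

**Assumption 2.1** *The graph is weight-balanced and strongly connected.*

Let $\mathcal E=\{z:\sum_iz_i=0\}$, and let $z^\perp$ be the orthogonal projection of $z$ onto $\mathcal E$. Then $\mathcal Lz=\mathcal Lz^\perp$, and $\mathcal L$ maps $\mathcal E$ bijectively onto itself. Also $\langle z,\mathcal Lz\rangle\ge\lambda\|z^\perp\|^2$ for some $\lambda>0$.

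**Definition 2.2** *For $a\ge0$, the sector angle of $\mathcal L+aI$ is*
$$\theta_a=\max\{|\arg\zeta^*(\mathcal L+aI)\zeta|:\ 0\ne\zeta\in\mathbb C^n,\ \mathbf 1^T\zeta=0\}.$$

This angle lies in $[0,\pi/2)$ and is continuous and nonincreasing in $a$. It vanishes exactly when $\mathcal L$ is symmetric.

### 2.2 NONCONVEX SET ANALYSIS

For a nonempty compact set $\Omega$, let $P_\Omega(s)$ be the set of points of $\Omega$ nearest to $s$. Define
$$Q_\Omega(x)=\min\{\mathbb E\|Z-x\|^2:\ Z\text{ is a random point of }\Omega,\ \mathbb EZ=x\},$$
with $Q_\Omega=+\infty$ outside $\operatorname{conv}\Omega$. The function $Q_\Omega$ vanishes exactly on $\Omega$. The sum $Q_\Omega+\|\cdot\|^2$ is the convex envelope of $\|\cdot\|^2$ restricted to $\Omega$, and is lower semicontinuous by compactness.

## 3 DISTRIBUTED OPTIMAL CONSENSUS WITH NONCONVEX SET CONSTRAINTS

### 3.1 PROBLEM STATEMENT

Consider
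$$\min\sum_{i=1}^nf_i(x)\quad\text{s.t. }x\in\bigcap_{i=1}^n\Omega_i.\tag{1}$$

**Assumption 3.1** *Each $\Omega_i$ is compact and lies in $\{\|x\|\le R\}$. The sets $\operatorname{conv}\Omega_i$ contain a common ball of radius $R_0>0$.*

**Assumption 3.2** *Each $f_i$ is $m_i$-strongly convex, $\nabla f_i$ is $M$-Lipschitz, and $\|\nabla f_i(0)\|\le M$. The gains $\alpha_i>0$ have margin $\sigma=\min_i(m_i-1/\alpha_i)>0$.*

The relaxed objective is
$$F(x)=\sum_{i=1}^n\Big[f_i(x)+\frac{Q_{\Omega_i}(x)}{2\alpha_i}\Big]=\sum_{i=1}^n[h_i(x)+\psi_i(x)],$$
where $h_i=f_i-\|\cdot\|^2/(2\alpha_i)$ is $\sigma$-strongly convex and $\psi_i=(Q_{\Omega_i}+\|\cdot\|^2)/(2\alpha_i)$ is convex. Hence $F$ has a unique minimizer $x^*$. Write $F^*=F(x^*)$ and $\mathbf x^*=(x^*,\dots,x^*)$.

Since $F=\sum_if_i$ on $\bigcap_i\Omega_i$, the point $x^*$ is the unique global solution of (1) whenever it is feasible.

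### 3.2 ALGORITHM AND ANALYSIS

For $0<T\le1$, the algorithm of (DCOC) is
$$
\begin{aligned}
\mu_i(k)&\in P_{\Omega_i}\big(x_i(k)-\alpha_i[(\mathcal Lx(k))_i+\nabla f_i(x_i(k))+w_i(k)]\big),\\
x(k+1)&=x(k)+T(\mu(k)-x(k)),\\
w(k+1)&=w(k)+T\mathcal Lx(k),\qquad w(0)=0.
\end{aligned}\tag{2}
$$
The sign of the $w$-update follows equations (8) and (13) of that paper; its equation (5) prints the opposite sign. Ties are broken arbitrarily. Enlarging $R$ if necessary, we assume $\|x_i(0)\|\le R$, so that $\|x_i(k)\|\le R$ for all $k$.

*Equilibrium analysis:* At an equilibrium with $w\in\mathcal E$, all $x_i$ and $\mu_i$ equal one point $\bar x\in\bigcap_i\Omega_i$. This point minimizes $\|z\|^2/(2\alpha_i)+\langle\nabla h_i(\bar x)+w_i,z\rangle$ over $\Omega_i$. Hence $-\nabla h_i(\bar x)-w_i\in\partial\psi_i(\bar x)$, and summing gives $0\in\partial F(\bar x)$. So every equilibrium has $\bar x=x^*$ and solves (1) globally. There may, however, be no equilibrium.

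*Stability analysis:* Set $v=w+\mathcal Lx\in\mathcal E$. Then
$$x(k+1)=x(k)+T(\mu(k)-x(k)),\qquad v(k+1)=v(k)+T\mathcal L\mu(k).\tag{3}$$
For stacked vectors, put $f(z)=\sum_if_i(z_i)$, $h(z)=\sum_ih_i(z_i)$, and $D(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Define
$$\Lambda_{x,v}(z)=f(z)-D(z,x)+\langle v,z\rangle,\qquad V(x,v)=F^*-\min_{z\in\prod_i\Omega_i}\Lambda_{x,v}(z).$$
Completing the square shows that $\mu(k)$ attains this minimum at $(x(k),v(k))$. For convex sets, $V$ is the Lyapunov function of (DCOC). Direct expansion gives
$$\Lambda_{x',v'}(z)-\Lambda_{x,v}(z)=-D(x,x')-\langle\nabla h(x)-\nabla h(x'),z-x\rangle-\langle v-v',z\rangle.\tag{4}$$

Below, $c$ denotes positive constants that depend only on $\mathcal L,\alpha_i,\sigma,M,R,R_0$ and the chosen exponent. They do not depend on $p$, $T$ or $k$.

**Lemma 3.3** *On $\{\|x_i\|\le R,\ v\in\mathcal E\}$, the function $V$ is $c$-Lipschitz and satisfies*
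$$\tfrac\sigma2\|x-\mathbf x^*\|^2\le V\le c(1+\|v\|),\qquad\|v\|\le c(1+V).$$
*Moreover, $V(\mathbf x^*,v^*)=0$ for some $v^*\in\mathcal E$.*

*Proof:* Lipschitz continuity follows from (4), and the upper bound on $V$ from its definition.

Let $Z_i$ attain $Q_{\Omega_i}(x^*)$. Then $\mathbb E\Lambda_{x,v}(Z)=F^*-D(\mathbf x^*,x)$, which gives the lower bound on $V$.

By Assumption 3.1 and $v\in\mathcal E$, some $z\in\prod_i\Omega_i$ has $\langle v,z\rangle\le-R_0\|v\|$. Thus $V\ge R_0\|v\|-c$.

Finally, the domains of the $\psi_i$ share an interior point. The subdifferential sum rule gives $u_i\in\partial\psi_i(x^*)$ such that the vectors $v_i^*=-\nabla h_i(x^*)-u_i$ sum to zero. For $z\in\prod_i\Omega_i$,
$$\Lambda_{\mathbf x^*,v^*}(z)=\sum_i[\psi_i(z_i)-\langle u_i,z_i-x^*\rangle+h_i(x^*)]\ge F^*.$$
Hence $V(\mathbf x^*,v^*)=0$. ∎

**Theorem 3.4** *Let Assumptions 2.1, 3.1 and 3.2 hold, and let $0<\kappa'<\kappa=\frac{\pi-2\theta_\sigma}{\pi+2\theta_0}$. For all $T\in(0,1]$ and $k\ge1$, every trajectory of (2) satisfies $\|w(k)\|\le c$ and*
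$$\frac\sigma2\sum_{i=1}^n\|x_i(k)-x^*\|^2\le V(x(k),v(k))\le c\Big(\frac1{kT}+T^{\kappa'}\Big).$$

*Proof:* See Appendix A.1. ∎

**Theorem 3.5** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that, for every $v\in\mathcal E$ with $V(\mathbf x^*,v)=0$, each $P_{\Omega_i}$ is single-valued and Lipschitz near $x^*-\alpha_i(\nabla f_i(x^*)+v_i)$. Then $x^*$ is the unique global solution of (1). Moreover, there is $T_0>0$, depending on the instance and on $R$, such that $x_i(k)\to x^*$ for all $i$ whenever $T\le T_0$.*

*Proof:* See Appendix A.2. ∎

## 4 SHARPNESS OF THE EXPONENT

We construct periodic trajectories with two main parts. Fast oscillations see the matrix $\mathcal L+\sigma I$ and account for the numerator of $\kappa$. Slow oscillations see $\mathcal L$ and account for the denominator. Because the agents project separately, each needs the right phase.

**Definition 4.1** *A matrix $A$ reaches the angle $\varphi\in(0,\pi/2)$ if, for some $Z\in\mathbb C^{n\times2}$, all diagonal entries of $AZZ^*$ are nonzero with arguments in $(-\pi/2,-\varphi)$.*

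**Lemma 4.2** *Let Assumption 2.1 hold. Every positive $\varphi<\theta_0$ is reached by $\mathcal L$, and by $\mathcal L+\sigma I$ for sufficiently small $\sigma$. If $\mathcal L$ is circulant and $a\ge0$, every positive $\varphi<\theta_a$ is reached by $\mathcal L+aI$.*

*Proof:* Since $\mathcal L$ is real, some $\zeta$ has $\arg\zeta^*\mathcal L\zeta=-\theta_0$. Solve
$$(\mathcal L\zeta')_i=\tfrac1n\zeta^*\mathcal L\zeta-(\mathcal L\zeta)_i\bar\zeta_i,$$
which is possible because the right side sums to zero. For $Z=[\zeta,\ u\mathbf 1+\zeta'/u]$, every diagonal entry of $\mathcal LZZ^*$ equals $\frac1n\zeta^*\mathcal L\zeta+O(u^{-2})$. Take $u>0$ large. The same $Z$ works for $\mathcal L+\sigma I$ when $\sigma$ is small.

A circulant matrix is normal, so its sector angle is attained at an eigenvalue. Take $Z=[\zeta,0]$ for the Fourier eigenvector $\zeta$ whose eigenvalue has argument $-\theta_a$. Its entries have equal modulus. ∎

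**Theorem 4.3** *Let Assumption 2.1 hold with $\mathcal L\ne\mathcal L^T$. Fix $\alpha_i=\alpha>0$ and $m_i=m$ with $\sigma=m-1/\alpha>0$. Suppose that either*

*(a) $\mathcal L$ is circulant and $\kappa'>\kappa$; or*

*(b) $\kappa'>\frac{\pi-2\theta_0}{\pi+2\theta_0}$ and $\sigma$ is sufficiently small, depending on $\mathcal L$ and $\kappa'$.*

*Then there are $R,M,c>0$ with the following property. For every sufficiently small $T$, some instance with quadratic costs in dimension $p=O(T^{-2})$ satisfies Assumptions 3.1 and 3.2 with $R_0=R$, and has a periodic trajectory of (2) that meets no ties and obeys*
$$\|x_i(k)-x^*\|^2\ge cT^{\kappa'}\quad\text{for all }i,k.$$
*The same lower bound holds for every average of the iterates.*

*Proof:* See Appendix A.3. ∎

## 5 EXAMPLES

**Directed circle:** With $n\ge3$ agents and unit weights, the eigenvalues are $1-e^{2\pi\mathrm il/n}$, so $\theta_0=\pi/2-\pi/n$. The sharp exponent increases from $\frac1{n-1}$ as $\sigma\to0$ to $\frac n{2n-2}$ as $\sigma\to\infty$. For 20 agents, as simulated in (DCOC), this range is $1/19$ to $10/19$. On an undirected graph, every exponent below $1$ is valid.

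**Sets of positive reach:** Let $\bar x$ be feasible, and suppose exactly one $v\in\mathcal E$ makes each $-\nabla f_i(\bar x)-v_i$ normal to $\Omega_i$ at $\bar x$. Suppose also that $\alpha_i\|\nabla f_i(\bar x)+v_i\|<\operatorname{reach}(\Omega_i)$ for all $i$. Within the reach, normal displacements project back to their base point and the projection is locally Lipschitz (Federer, 1959, Theorem 4.8). So $\bar x$ gives an equilibrium and equals $x^*$. At any zero of $V$, the point $\mathbf x^*$ minimizes $\Lambda$, so the multiplier there satisfies the normality condition and equals $v$. Theorem 3.5 therefore applies.

**The gain threshold:** Take $\Omega_i=\{-1,1\}$ and $f_i=\frac m2(x-a)^2$, with $\alpha m<1$ and $0<a<\frac1{\alpha m}-1$. Then $x_i=-1$, $w=0$ is an equilibrium, although the optimum is $1$. The threshold $\alpha m=1$ cannot be lowered.

## 6 CONCLUSION

Under our assumptions, the long inner step of (DCOC) convexifies the problem implicitly. The algorithm approximately minimizes the cost plus a weighted least variance needed to represent the decision by points of the local sets. Two sector angles govern its accuracy. Three questions remain open: the bound at the endpoint $\kappa'=\kappa$, the best exponent in fixed dimension, and sharpness at an arbitrary gain margin on non-circulant graphs.

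## A APPENDIX

### A.1 PROOF OF THEOREM 3.4

Choose $0<b<\beta<1$ with
$$b>2\theta_\sigma/\pi,\qquad\beta>2\theta_0/\pi,\qquad\frac{1-b}{1+\beta}\ge\kappa',$$
and put $\varepsilon=T^{1-b}$.

**Step 1: The kernel.** For a constant $K\ge1$ fixed below, let $C$ have Laplace transform $\hat C(s)=s^{\beta-1}(1+s/K)^{b-\beta}$. Explicitly,
$$C(t)=\frac{K^{\beta-b}\,t^{-b}}{\Gamma(1-\beta)\Gamma(\beta-b)}\int_0^1u^{\beta-b-1}(1-u)^{-\beta}e^{-Ktu}\,du,\qquad t>0.$$
Thus $C$ is positive, decreasing and convex. Let $S(r)=\int_0^rC$. Monotonicity gives $e^{-1}S(r)\le\hat C(1/r)\le2S(r)$, so
$$S(r)\asymp\min(r^{1-b},r^{1-\beta}).\tag{5}$$
All convolutions below are causal.

**Lemma A.1** *There are $K\ge1$ and $\gamma>0$ with the following property. Let $\nu,\xi$ be bounded measurable signals supported on a bounded interval $I$, with $\nu(t)\in\mathcal E$, and let $\bar\nu=e^{-t}*\nu$. Then*
$$\int_I\big[\langle\nu,C*\mathcal L\nu\rangle+\sigma\langle\xi,C*\xi\rangle\big]\ge\gamma\int_I\big[3\|\bar\nu\|^2-\|\nu-\xi^\perp\|^2\big].$$

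*Proof:* By Plancherel's theorem, the left side is
$$\frac1{2\pi}\int\operatorname{Re}\big[\hat C(\mathrm i\omega)(\hat\nu^*\mathcal L\hat\nu+\sigma\|\hat\xi\|^2)\big]d\omega.$$
To justify this, damp $C$ by $e^{-at}$ and let $a\downarrow0$, using $|\hat C(a+\mathrm i\omega)|\le|\omega|^{\beta-1}$.

Choose $\eta\in(0,1)$ with $\theta_0+2\eta\le\beta\pi/2$ and $\theta_{(1-\eta)\sigma}+\eta\le b\pi/2$. We have
$$|\arg\hat C(\mathrm i\omega)|=(1-\beta)\tfrac\pi2+(\beta-b)\arctan(|\omega|/K)\le(1-b)\tfrac\pi2.$$

For $|\omega|\le\eta K$, discard the nonnegative $\xi$-term. The remaining product has argument at most $\pi/2-\eta$ in modulus. So the integrand is at least $\lambda\sin\eta\,|\hat C|\|\hat\nu\|^2$.

For $|\omega|>\eta K$, use
$$\|\hat\xi\|^2\ge(1-\eta)\|\hat\nu\|^2-\eta^{-1}\|\hat\nu-\hat\xi^\perp\|^2$$
and the sector of $\mathcal L+(1-\eta)\sigma I$. This gives the same lower bound minus $\gamma\|\hat\nu-\hat\xi^\perp\|^2$, where $\gamma=\sigma\eta^{-1}(\eta K)^{\beta-1}$.

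Finally, $|\hat C(\mathrm i\omega)|\ge(1+\omega^2)^{-1}$. Choose $K$ so large that $3\gamma\le\lambda\sin\eta$, and apply Plancherel's theorem again. ∎

**Step 2: Window estimates.** Interpolate $x$ and $v$ linearly, placing iterate $k$ at time $kT$, and hold $\mu$ constant on $[kT,(k+1)T)$. Write $\xi=\dot x$ and $V(t)=V(x(t),v(t))$. Then $x,v,V$ are $c$-Lipschitz in time, and
$$\dot v=\mathcal L\mu,\qquad\xi=\mu-x+O(T).$$

**Lemma A.2** *Let $t_0\ge0$, $r>0$, $V_0=V(t_0)$, and $U=S(r)^{-1}\int_0^rC(u)V(t_0+r-u)\,du$. Then, for every $\rho\ge1$,*
$$S(r)U\le[S(r)+c\min(1,r)]V_0+c\varepsilon r,\tag{6}$$
$$S(r)U\le[S(\rho)+c]V_0+c\varepsilon r+c(1+V_0)^2S(\rho)/\rho.\tag{7}$$

*Proof:* Shift time so that $t_0=0$, and write $x_0,v_0$ for the state there.

By (4), $\mu(t)$ minimizes $\Lambda_{x(t),v(t)}$ up to $cT$. Hence, for any reference point with $\|x_i'\|\le R$ and $v'\in\mathcal E$,
$$V(t)-V(x',v')\le-\langle v(t)-v',\mu(t)\rangle-\sigma\langle x(t)-x',\xi(t)\rangle-\partial_t\tilde D(x(t),x')+cT.\tag{8}$$
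Here $\tilde D(x,x')=D(x,x')-\frac\sigma2\|x-x'\|^2\ge0$. If the reference is the state at time $t'<t$, every other term is $O(t-t')$, so the error can be replaced by $c\min(T,t-t')$.

For (6), set $q=0$. For (7), set $q(t)=\rho^{-1}\int_0^\rho C(t+u)\,du$, so that $q(0)=S(\rho)/\rho\le S(1)$. In both cases, $q$ and $C-q$ are nonnegative and nonincreasing. Combine (8) with the following weights:

- $-C'(t-t')\,dt'$ for the states at times $t'\in(0,t)$;
- $C(t)-q(t)$ for $(x_0,v_0)$;
- $q(t)$ for $(\mathbf x^*,v^*)$.

For Lipschitz $\phi$,
$$\int_0^t-C'(t-t')[\phi(t)-\phi(t')]\,dt'+C(t)[\phi(t)-\phi(0)]=(C*\dot\phi)(t).$$
The weighted errors total at most $c(S(T)+q(0)T)\le c\varepsilon$.

Now integrate over $t\in[0,r]$. For each fixed reference, the weight is nonnegative and nonincreasing in $t$. Integration by parts shows that the $\tilde D$-terms contribute at most $q(0)\tilde D(x_0,\mathbf x^*)$. The singular boundary terms vanish because $\tilde D(x(t),x(t'))=O((t-t')^2)$ and $|C'(u)|=O(u^{-1-b})$. Since $x$ is bounded, integration by parts also gives $|\int_0^rq\langle x_0-\mathbf x^*,\xi\rangle|\le cq(0)$. Therefore
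$$S(r)(U-V_0)+V_0\int_0^rq\le-J+c\varepsilon r+cq(0),\tag{9}$$
where
$$J=\int_0^r\big[\langle\mu,C*\mathcal L\mu+q\,(v_0-v^*)\rangle+\sigma\langle\xi,C*\xi\rangle\big].$$

To bound $J$, put $\nu=\mu^\perp$ on $[0,r]$. Extend the signals to $[-\rho,0)$ by $\xi=0$ and $\nu=\nu_0$, where $\nu_0=0$ for (6) and $\nu_0=\rho^{-1}\mathcal L^{-1}(v_0-v^*)$ for (7). For $t\ge0$, this extension adds exactly $q(t)(v_0-v^*)$ to $C*\mathcal L\nu$. So the left side in Lemma A.1 differs from $J$ by at most $c\rho S(\rho)\|\nu_0\|^2$.

On $[0,r]$, we have $\dot x^\perp=\xi^\perp=\nu-x^\perp+O(T)$. Hence
$$\nu-\xi^\perp=\bar\nu+e^{-t}(x_0^\perp-\bar\nu(0))+O(T).$$
Here $\|\bar\nu(0)\|\le\|\nu_0\|$ and $\|x_0^\perp\|^2\le2V_0/\sigma$. Lemma A.1 now gives
$$J\ge-c\big[\min(1,r)V_0+T^2r+\rho S(\rho)\|\nu_0\|^2\big].$$
Substitution in (9) proves (6). For (7), also use $\rho\|\nu_0\|\le c(1+V_0)$, from Lemma 3.3, and $\int_0^rq\ge S(r)-S(\rho)$. ∎

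**Step 3: From averages to the last iterate.** Fix $t>0$. For $0<r\le t$, set
$$W(r)=V(t-r),\qquad U(r)=S(r)^{-1}\int_0^rCW.$$
By (5) and (6), $U\le(1+\chi)W+e$, where
$$\chi(r)=c\min(r^b,r^{\beta-1}),\qquad e(r)=c\varepsilon(r^b+r^\beta).$$
Considering separately $W\ge U$ and $W<U$ gives $U-W\le\chi U+e$. Since $C(r)/S(r)\le1/r$,
$$-U'=\frac CS(U-W)\le\frac{\chi U+e}r.$$
We have $U(0+)=V(t)$ and $\int_0^\infty\chi(r)\,dr/r<\infty$. Gronwall's inequality therefore gives
$$V(t)\le cU(r)+c\varepsilon(r^b+r^\beta).$$

Apply (7) with $\rho=\eta_0r\ge1$, where $\eta_0\in(0,1)$. The resulting coefficient of $V(t-r)$ is at most $c(\eta_0^{1-\beta}+r^{\beta-1})$. Choosing $\eta_0$ small and then $r_0$ large, we obtain a constant $c_1$ with
$$V(t)\le\tfrac14V(t-r)+\frac{c_1(1+V(t-r))^2}r+c_1\varepsilon r^\beta,\qquad r_0\le r\le t.\tag{10}$$

**Step 4: Boundedness and rate.** Let $t_0=0$ and $t_{j+1}=t_j+\max(r_0,4c_1)(1+V(t_j))$. As $\beta<1$ and $\varepsilon\le1$, (10) gives
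$$V(t_{j+1})\le\tfrac12(1+V(t_j))+c(1+V(t_j))^\beta\le\tfrac34V(t_j)+c.$$
Since $V(0)\le c$, both $V(t_j)$ and the gaps $t_{j+1}-t_j$ are bounded. Lipschitz continuity gives $V\le c$ at all times. By Lemma 3.3, $v$ and $w$ are bounded as well.

Put $\tau=\varepsilon^{-1/(1+\beta)}$, $G(t)=1/t+1/\tau$, and $r=\min(t/2,\tau)$. If $r<r_0$, boundedness gives $V(t)\le cG(t)$. Otherwise, use (10) with
$$G(t-r)\le2G(t),\qquad1/r\le2G(t),\qquad\varepsilon r^\beta\le G(t).$$
In both cases, $V(t)/G(t)\le\frac12\sup(V/G)+c$. The supremum is finite, so $V\le2cG$. Finally, $1/\tau=T^{(1-b)/(1+\beta)}\le T^{\kappa'}$. ∎

### A.2 PROOF OF THEOREM 3.5

By Lemma 3.3, the sublevel sets of $V$ on $\{\|x_i\|\le R,\ v\in\mathcal E\}$ are compact and shrink to its zero set. By the hypothesis and compactness, $(x,v)\mapsto\mu$ is single-valued and Lipschitz on a neighborhood of that set. For small $T$, Theorem 3.4 places all sufficiently late iterates in this neighborhood.

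Let $\xi=\mu(k)-x(k)$. The increments of $x$, $v$ and $\mu$ are then $O(T(\|\xi\|+\|\mu(k)^\perp\|))$. Apply (4) with $z=\mu(k+1)$ to get
$$
\begin{aligned}
V_{k+1}-V_k&\le-\langle\nabla h(x(k+1))-\nabla h(x(k)),\mu(k+1)-x(k+1)\rangle-T\langle\mathcal L\mu(k),\mu(k+1)\rangle\\
&\le-T\big(\sigma\|\xi\|^2+\lambda\|\mu(k)^\perp\|^2\big)+c'T^2\big(\|\xi\|^2+\|\mu(k)^\perp\|^2\big),
\end{aligned}
$$
where $V_k=V(x(k),v(k))$ and $c'$ is independent of $T$.

For small $T$, summation yields $\mu(k)-x(k)\to0$ and $\mu(k)^\perp\to0$. Every limit point of the bounded trajectory is thus an equilibrium. The equilibrium analysis in Section 3.2 proves both claims. ∎

### A.3 PROOF OF THEOREM 4.3

By Lemma 4.2, we can choose $0<b\le\beta<1$ with $\frac{1-b}{1+\beta}\le\kappa'$ such that $\mathcal L+\sigma I$ reaches $b\pi/2$ through a matrix $Z^{(1)}$, and $\mathcal L$ reaches $\beta\pi/2$ through a matrix $Z^{(2)}$. Set
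$$\varepsilon=T^{1-b},\qquad N=\lceil T^{-1}\varepsilon^{-1/(1+\beta)}\rceil,\qquad\delta=\frac{2\pi}{NT}\asymp\varepsilon^{1/(1+\beta)}.$$
We first build an $N$-periodic solution of the linear equations (3) in three orthogonal blocks of coordinates. We then choose sets that realize it. Constants are independent of $T$, and $y=-\sigma x-v$.

**Step 1: Harmonic blocks.** Let $Z\in\mathbb C^{n\times2}$ have rows $Z_i$, and put $g_i=(\mathcal LZZ^*)_{ii}$ and $n_i=\|Z_i\|^2$. Let $\Phi$ be a finite measure on $\{\delta,2\delta,\dots\}$ with
$$\Phi(\omega>u)\le c\varepsilon\max(u^{-b},u^{-\beta}),\qquad u>0.\tag{11}$$
Then $\sum_{\omega\le1/T}\omega\Phi(\omega)\le c$ and $\Phi(\omega>1/T)\le cT$. Identifying $\mathbb C$ with $\mathbb R^2$, define
$$\mu_i(k)=\big(\sqrt{\omega\Phi(\omega)}\,e^{\mathrm i\omega kT}Z_i\big)_{\omega\le1/T}.$$
Obtain $x$ from $\mu$, and $v$ from $\mathcal L\mu$, by multiplying each frequency by, respectively,
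$$\frac T{e^{\mathrm i\omega T}-1+T}=\frac1{1+\mathrm i\omega}+O(T),\qquad\frac T{e^{\mathrm i\omega T}-1}=\frac1{\mathrm i\omega}+O(T).$$
This solves (3) with $v\in\mathcal E$. The norms are independent of $k$, with $\|x_i\|\le\|\mu_i\|\le c$ and $\|v_i\|^2\le c\sum\Phi(\omega)/\omega$.

For $t\in T\mathbb Z$, the correlation $Y_i(t)=\langle y_i(k+t/T),\mu_i(k)\rangle$ is also independent of $k$. Uniformly in $t$,
$$Y_i(t)=\sum_\omega\Phi(\omega)\operatorname{Re}[H_i(\omega)e^{\mathrm i\omega t}]+O(T),\tag{12}$$
where the sum runs over all frequencies and
$$H_i(\omega)=\mathrm ig_i-\frac{\sigma n_i\omega}{1+\mathrm i\omega}=\mathrm i(g_i+\sigma n_i)-\frac{\mathrm i\sigma n_i}{1+\mathrm i\omega}.$$
By periodicity, it suffices to consider $|t|\le\pi/\delta$.

For $0<a<1$, define $\pi_j^{(a)}$ by $\sum_{j\ge1}\pi_j^{(a)}u^j=1-(1-u)^a$. These weights are positive, sum to one, and satisfy $\sum_{j>J}\pi_j^{(a)}\le cJ^{-a}$. For fixed $g\ne0$ with $\arg g\in(-\pi/2,-a\pi/2)$, adding arguments gives
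$$\operatorname{Re}[\mathrm ig(1-u)^a]\ge c|1-u|^a,\qquad|u|\le1.\tag{13}$$

**Step 2: The fast block.** For a constant $K\ge1$, let $J=\lceil K/\delta\rceil\ge2$. Let $\mathcal U$ be the uniform distribution on $\{J\delta,\dots,(2J-1)\delta\}$, with characteristic function $u(t)$. Then
$$|1-u(t)|\ge c_0\min(1,K|t|)$$
with an absolute constant $c_0>0$. Indeed, for $J\delta|t|\le1$, this follows from the imaginary part. For $1/J\le\delta|t|\le\pi$, the modulus $|u(t)|=|\sin(J\delta t/2)|/(J|\sin(\delta t/2)|)$ is bounded away from one.

Use $Z^{(1)}$ and $\Phi_1=A\varepsilon\sum_j\pi_j^{(b)}\mathcal U^{*j}$, where $A$ is fixed below. This measure satisfies (11), has mass $A\varepsilon$, and is supported on $\omega\ge K$. The second formula for $H_i$ and (13) give
$$\sum\Phi_1(\omega)\operatorname{Re}[H_i(\omega)(1-e^{\mathrm i\omega t})]\ge A\varepsilon\big[c\min(1,K|t|)^b-\sigma n_i\min(2/K,|t|)\big],$$
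with $c$ independent of $A$ and $K$. Fix $K$ large. The right side is then at least $c'A\varepsilon\min(1,|t|)^b$, with $c'>0$.

**Step 3: The slow block.** Use $Z^{(2)}$ and $\Phi_2(j\delta)=\varepsilon\delta^{-\beta}\pi_j^{(\beta)}$. Then $\Phi_2(\omega>u)\le c\varepsilon u^{-\beta}$.

In the first formula for $H_i$, the term $\mathrm ig_i$ contributes
$$\varepsilon\delta^{-\beta}\operatorname{Re}[\mathrm ig_i(1-e^{\mathrm i\delta t})^\beta]\ge0$$
to $Y_i(0)-Y_i(t)$. By the tail bound, the other term contributes at most
$$c\sum\Phi_2(\omega)\min(1,\omega)\min(2,\omega|t|)\le c\varepsilon\min(1,|t|)^\beta$$
in modulus. Fix $A$ large enough that the fast block covers this loss. For the direct sum of the two blocks, (12) yields
$$Y_i(0)-Y_i(t)\ge-c_2T.$$
Moreover, $\operatorname{Re}(\mathrm ig_i)>0$ in the slow block, and $T\le\varepsilon\asymp\delta^{1+\beta}$. So, for small $T$,
$$Y_i(0)\ge c\varepsilon\delta^{-\beta}-O(\varepsilon)\ge c_3\delta,\qquad\|v_i\|^2\le c\varepsilon(1+\delta^{-1-\beta})\le c.$$

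**Step 4: The correcting block.** Let $e_k$ be the standard basis of $\mathbb R^N$, indexed modulo $N$. Give every agent
$$x_i(k)=BTe_k,\qquad\mu_i(k)=B(e_{k+1}-(1-T)e_k),\qquad v_i(k)=0.$$
This solves (3). Its correlation is $\sigma B^2T(1-T)$ at lag zero and is nonpositive at all other lags. Fix $B\ge1$ with $\sigma B^2>2c_2$, and take $T\le1/2$. The direct sum of all three blocks then satisfies
$$\langle y_i(k),\mu_i(k)\rangle\ge c_3\delta,\qquad\langle y_i(k),\mu_i(k)\rangle>\langle y_i(k),\mu_i(j)\rangle\quad(j\not\equiv k\bmod N).\tag{14}$$
Also, $r_i=\|\mu_i(k)\|\in[1,c]$ is independent of $k$.

**Step 5: The instance.** Add two coordinates with unit vectors $e',e''$. The total dimension is $O(N)=O(T^{-2})$. Put
$$d=\sqrt{c_3\delta/(2\sigma)},\qquad z_i^\pm=de'\pm\sqrt{r_i^2-d^2}\,e'',\qquad\ell=v(0)-\mathcal Lx(0)\in\mathcal E,$$
and define
$$f_i(z)=\tfrac m2\|z\|^2+\langle\ell_i-\sigma de',z\rangle,\qquad\Omega_i=\{\mu_i(k)\}_k\cup\{z_i^+,z_i^-\}\cup\{\|z\|=R\}.$$
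For large fixed $R$ and $M$, Assumptions 3.1 and 3.2 hold with $R_0=R$.

Set $w=v-\mathcal Lx-\ell$. Then $w(0)=0$, and $x,w$ obey the updates in (2). The point to be projected is
$$s_i(k)=\alpha(y_i(k)+\sigma de').$$
It is bounded independently of $T$ and $R$, so for large $R$ the sphere is farther away than $\mu_i(k)$. All remaining points of $\Omega_i$ have norm $r_i$, so the nearest one maximizes the inner product with $s_i(k)$. We have $\langle s_i(k),z_i^\pm\rangle=\alpha c_3\delta/2$. By (14), the unique projection is therefore $\mu_i(k)$, and we have a trajectory of (2).

Every point of $\Omega_i$ has norm at least $r_i$. Thus $\psi_i\ge r_i^2/(2\alpha)$, with equality at the midpoint $de'$ of $z_i^\pm$. The function $\sum_ih_i$ is also minimized at $de'$. Hence $x^*=de'$.

All iterates and all their averages are orthogonal to $e'$. Their squared distance from $x^*$ is therefore at least
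$$d^2\ge cT^{(1-b)/(1+\beta)}\ge cT^{\kappa'}.\qquad∎$$
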